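\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assume}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\title{Optimal Rates For Multi Instance Learning With Unbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Single Instance (SI) method gives each object the label of its bag.
Kozdoba et al.\ showed that, with infinite data, class imbalance protects
this method against dependence within bags. We determine the finite-sample
form of this trade-off up to universal constants. For every class of
finite VC dimension, we bound the instance level error of a vote of three
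SI minimizers, and we show that no algorithm has a better worst-case
guarantee. The objects in a bag may be arbitrarily dependent, the bound is
free of the bag size, and neither separability nor a rich class is
required. We also find the optimal rate when all positive bags contain the
same known number of positive objects. As a consequence of the analysis,
we close the logarithmic gap in PAC learning with one-sided label noise,
at every noise rate.
\end{abstract}

\section{Introduction}
In Multi Instance Learning (MIL), objects arrive in \textit{bags}, and the
learner is told only whether a bag contains a positive object. The task
considered here is to classify the individual objects. The simplest
approach is the Single Instance (SI) method, which copies the label of a
bag to all of its objects and then runs supervised learning.

Two numbers describe the difficulty of a dataset. The \textit{balance} $B$
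is the ratio of negative to positive bags. The \textit{dependence}
$\Gamma$ bounds how much more frequent a negative object can be in
positive bags than in negative ones. Kozdoba et al.\ \cite{K} computed the
minimizer of the SI objective over all functions, for separable data in
the infinite-sample limit. They deduced that thresholding it at $1/2$ is
correct when $\Gamma\le B$, and asked what can be said for finite samples.

In this paper we answer the question for classes of VC dimension $d$.
Suppose that there are $n$ bags, of which $P\ge d$ are positive and $N=BP$
are negative on average. For separable data, the best possible instance
level error is of order
\begin{equation}\label{eq:intro}
\frac dn\cdot\frac{\log\big(1+N/(\Gamma d)\big)}{\log(1+B/\Gamma)} .
\end{equation}
The first factor is the error attainable when every object is labelled.
The second is therefore the exact price of having only bag labels. When
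$\Gamma\ge B$, it is of order $(\Gamma/B)\log(1+N/(\Gamma d))$. When
$\Gamma\le B$, it is of order $1+\log(P/d)/\log(1+B/\Gamma)$. Thus
imbalance keeps helping long after $B$ passes $\Gamma$, and bag labels
become as good as object labels once $B/\Gamma$ is a fixed power of $P/d$.

Our contributions are as follows. (a) A majority vote of three SI
minimizers attains \eqref{eq:intro} without knowing $\Gamma$. The bound
extends to non-separable data and to unbounded density ratios (Theorem
\ref{thm:upper}). (b) Every term of this bound is necessary for every
algorithm, including algorithms that use the bag structure (Theorem
\ref{thm:lower}). (c) If each positive bag is known to contain exactly $l$
positives among its $M$ objects, the optimal error for large samples is of
order $\frac dn(1+\frac\Gamma B\log M)$ (Theorems \ref{thm:upper_l} and
\ref{thm:lower_l}). (d) We obtain the optimal rate for learning with
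one-sided label noise (Corollary \ref{cor:noise}).

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:si}
contains the upper bounds, and Section \ref{sec:lower} constructs datasets
on which they are tight. Section \ref{sec:conc} lists what remains open.

\section{Literature}\label{sec:lit}
Blum and Kalai \cite{BK} reduced MIL with independent objects to learning
with one-sided label noise. Sabato and Tishby \cite{ST} allowed dependent
objects, and bounded the error on bags rather than on objects. Li
\cite{Li} determined the sample complexity for dependent bags when all
object labels are revealed.

The closest finite-sample results are those of Simon \cite{Simon} and of
Doran and Ray \cite{DR}. Simon analyzed the \textit{minimum one-sided
disagreement} rule under one-sided noise, and proved upper and lower
bounds that differ by a logarithmic factor. Doran and Ray applied this
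rule to MIL, assuming in effect that $\Gamma$ is finite. Our learner with
weight $w=\infty$ is built from the same rule, and the fact that objects
can be learned for every finite $\Gamma$ is theirs. In our notation, these
works give error of order $(1+\Gamma/B)\frac dn\log\frac nd$ from $n$
independent objects with separable labels, against a lower bound of order
$(1+\Gamma/B)\frac dn$ for the noise model. By \eqref{eq:intro}, neither
expression is the optimal rate in general.

After exchanging the labels, one-sided noise becomes learning from
positive and unlabelled examples. The upper and lower bounds of Coudray et
al.\ \cite{CKMP} for that problem also differ by a logarithm, and
Corollary \ref{cor:noise} closes this gap in the separable case. Mansouri
and Ben-David \cite{MB} study a two-sample version, again up to
logarithms. For two-sided bounded noise, it is known that a logarithm can
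be necessary when the noise rate stays away from zero \cite{MN,ZH}.
Unbalanced data requires us to follow this factor as the noise rate tends
to zero.

We borrow several tools. Hanneke \cite{Han} showed that voting removes the
logarithm from noise-free PAC learning. That three voters suffice was
proved in expectation by Aden-Ali et al.\ \cite{AHLZ}, and with high
probability by Rawal and Zhivotovskiy \cite{RZ}. Theorem \ref{thm:upper}
uses the latter result as a black box, and Theorem \ref{thm:upper_l}
adapts the level set argument of the former. Lemma \ref{lem:local} is a
variant of the offset symmetrization bounds of \cite{LRS,ZH}. Matching the
number of positives in each bag is a standard rule in learning from label
proportions, analyzed for independent objects in \cite{LCJM}.

\section{SI Analysis}\label{sec:si}
We first define the model and the learner, then state the assumption on
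the bags, and finally prove the upper bounds.

\subsection{Definitions}
A labelled bag is a sequence $b=((x_1,y_1),\dots,(x_M,y_M))$ of objects
$x_j\in\cX$ with labels $y_j\in\{0,1\}$. Its label is $y_b=\max_j y_j$. We
draw $n$ independent bags from a distribution $D$, and the learner sees
the objects and the bag labels. Nothing is assumed to be independent
within a bag. Set
\[
\pi=\Pr[y_b=1]=\frac1{1+B},\qquad P=\pi n,\qquad N=BP .
\]
Let $b\sim D$, let $J$ be uniform on $[M]=\{1,\dots,M\}$, and write
$(X,Y,S)=(x_J,y_J,y_b)$. Thus $Y$ is the true label of a random object and
$S$ is its SI label. The error of a classifier $h:\cX\to\{0,1\}$ is
$\err(h)=\Pr[h(X)\ne Y]$. We say that $h$ \textit{marks} $x$ if $h(x)=1$.

Let $\cH$ be a class of VC dimension $d\ge1$, and let $\alpha$ be a number
with $\inf_{h\in\cH}\err(h)\le\alpha$. The data is \textit{separable} if
some $f\in\cH$ has error $0$. The SI objective of $g:\cX\to[0,1]$ is
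\[
L(g)=-\sum_{x\text{ in positive bags}}\log g(x)
     -\sum_{x\text{ in negative bags}}\log(1-g(x)).
\]
We fix $0<p_0<p_1\le1$ and minimize $L$ over the functions
$g=p_0+(p_1-p_0)h$ with $h\in\cH$. Up to an additive constant and a
positive factor, $L(g)$ equals
\begin{equation}\label{eq:obj}
\#\{x\text{ in positive bags}:h(x)=0\}
+w\cdot\#\{x\text{ in negative bags}:h(x)=1\},
\end{equation}
where $w=\log\frac{1-p_0}{1-p_1}\big/\log\frac{p_1}{p_0}$ and
$\infty\cdot0=0$. Every weight $w\in(0,\infty]$ arises in this way. The
case $p_1=1$, which gives $w=\infty$, is the form that the minimizer in
\cite{K} takes under their mixing assumption.

An \textit{SI minimizer} is a minimizer of \eqref{eq:obj} over $\cH$, with
ties broken by any fixed rule. The \textit{voted SI classifier} splits the
bags into three equal parts, computes an SI minimizer on each, and takes
the majority. In the upper bounds we assume that $3$ divides $n$.

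The letters $C,c$ denote positive universal constants, which may change
from line to line. Logarithms are natural, $0<\delta\le1/100$, and we make
the usual measurability assumptions. By Sauer's lemma, $\cH$ induces at
most $\Phi_d(s)=\sum_{j\le d}\binom sj$ patterns on $s$ points.

\subsection{Feature Dependence in Bags}
The negative objects in positive and in negative bags are described by the
measures
\[
\mu_-(A)=\Pr[X\in A,\,Y=0,\,S=1],\qquad \mu_0(A)=\Pr[X\in A,\,S=0].
\]
Some relation between them is needed, since a negative object that occurs
only in positive bags can look exactly like a positive one.

\begin{assume}[Approximate domination]\label{as:dom}
For some $\Gamma>0$ and $\tau\ge0$, with $\rho=\Gamma/B$, we have
$\mu_-(A)\le\rho\,\mu_0(A)+\tau$ for every measurable $A$.
\end{assume}

If the density of negative objects in positive bags is at most $\Gamma$
times their density in negative bags, the assumption holds with $\tau=0$.
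The mixing assumption of \cite{K} gives $\Gamma=1$. In general $\tau$ is
the mass by which domination fails, so every distribution satisfies the
assumption for every $\Gamma$ and a suitable $\tau$.

The main theorem of \cite{K} says that, for separable data, the
unrestricted population minimizer of $L$ equals $1$ on positive objects
and $f'=d\mu_-/d(\mu_-+\mu_0)$ on negative ones. Hence $\tau=0$ means that
$f'\le\rho/(1+\rho)$ on negative objects. The function $f'$ can be
arbitrarily complicated, and we will not need to represent or estimate it.

\subsection{Results}
Define
\begin{equation}\label{eq:eps}
\varepsilon=\frac dn\left(1+\frac{\log(1+N/(\Gamma d))}{\log(1+B/\Gamma)}\right)
+\Big(1+\frac\Gamma B\Big)\Big(\alpha+\frac{\log(1/\delta)}n\Big)+\tau .
\end{equation}

\begin{thm}\label{thm:upper}
Let Assumption \ref{as:dom} hold. Suppose that
$4(1+\rho)\le w\le8(1+\rho)$, or that the data is separable and
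$4(1+\rho)\le w\le\infty$. Then with probability at least $1-\delta$, the
voted SI classifier has error at most $C\varepsilon$.
\end{thm}

For separable data the choice $w=\infty$ uses no parameter of the
distribution, so the bound holds for the best valid pair $(\Gamma,\tau)$.
In particular, the error tends to zero whenever $\mu_-$ is absolutely
continuous with respect to $\mu_0$, since then one may take $\tau\to0$ as
$\Gamma\to\infty$. The theorem also applies to linear classifiers, for
which the richness condition of \cite{K} typically fails.

The proof has two steps. We first show that an SI minimizer gets few of
the \textit{hidden} training labels wrong. We then convert this into a
bound on the vote, with no further logarithm. We will use the following
fact. If $\Sigma$ is a sum of independent $[0,1]$-valued variables, then
$\E e^\Sigma\le e^{(e-1)\E\Sigma}$, and hence
\begin{equation}\label{eq:chernoff}
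\Pr[\Sigma>2\E\Sigma+u]\le e^{-u}.
\end{equation}

\begin{lem}\label{lem:train}
Under the assumptions of Theorem \ref{thm:upper}, let $T>0$ satisfy
$n\mu_-(\cX)\le\rho dT$, and set $\kappa=d\log(1+T)/\log(1+1/\rho)$. Let
$\hat h$ be the SI minimizer on $m\le n$ bags. Independently choose one
uniformly random object $(X_i,Y_i,S_i)$ from each of these bags. For
$u\ge1$, with probability at least $1-4e^{-u}$,
\[
\#\{i:\hat h(X_i)\ne Y_i\}\le C\big(\kappa+n\tau+(1+\rho)(n\alpha+u)\big).
\]
\end{lem}

\begin{proof}
Let $F_+(h)$, $F_-(h)$ and $F_0(h)$ be the numbers of errors of $h$,
divided by $M$, on the positive objects, on the negative objects in
positive bags, and on the objects in negative bags, respectively. Up to an
additive constant, \eqref{eq:obj} is $M(F_+-F_-+wF_0)$. Choose $f\in\cH$
with error $0$ in the separable case, and with error at most $\alpha+1/n$
otherwise. Put
\[
R=\max(1,\rho),\qquad U=F_+(f)+wF_0(f),\qquad
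Z=\max_{h\in\cH}\big(F_-(h)-2RF_0(h)\big).
\]
Since $w\ge4R$, at $h=\hat h$ we have
$F_++4RF_0\le U+F_-\le U+Z+2RF_0$. Thus $F_++2RF_0\le U+Z$, and
\begin{equation}\label{eq:total}
(F_++F_-+F_0)(\hat h)\le F_+(\hat h)+Z+(2R+1)F_0(\hat h)\le2U+3Z .
\end{equation}
In the separable case $U=0$ almost surely. Otherwise \eqref{eq:chernoff}
gives $U\le8(1+\rho)(2n\alpha+2+u)$ with probability at least $1-e^{-u}$.

To bound $Z$, we thin the sample until the SI labels are independent of
the objects. Let $\mu'$ be the minimum of the measures $\mu_-$ and
$\rho\mu_0$. By Assumption \ref{as:dom}, $(\mu_--\mu')(\cX)\le\tau$. The
densities $r_-=d\mu'/d\mu_-$ and $r_0=d\mu'/d(\rho\mu_0)$ take values in
$[0,1]$. Form a set $I$ by keeping each index $i$ independently, with
probability $r_-(X_i)/R$ if $(Y_i,S_i)=(0,1)$, with probability $r_0(X_i)$
if $S_i=0$, and never if $Y_i=1$. Then
\[
\Pr[i\in I,X_i\in A,S_i=1]=\frac{\mu'(A)}R,\qquad
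\Pr[i\in I,X_i\in A,S_i=0]=\frac{\mu'(A)}\rho .
\]
Consequently $|I|$ is binomial with mean at most $2dT$. Moreover, given
$I$ and $(X_i)_{i\in I}$, the labels $(S_i)_{i\in I}$ are independent
Bernoulli variables with mean $\beta=\rho/(\rho+R)\le1/2$. Define
\[
W=\max_{h\in\cH}\sum_{i\in I}h(X_i)\big(S_i-2(1-S_i)\big),\qquad
\Delta=\frac1M\sum_x\big(1-r_-(x)\big),
\]
where $x$ ranges over the negative objects in positive training bags. Let
$\mathcal B$ denote the labelled training bags. For each $h$, the
conditional expectation given $\mathcal B$ of the sum defining $W$ is at
least $(F_-(h)-\Delta)/R-2F_0(h)$. Therefore
\begin{equation}\label{eq:Z}
Z\le\Delta+R\,\E[W\mid\mathcal B].
\end{equation}
The contributions of the bags to $\Delta$ are independent and lie in
$[0,1]$, and $\E\Delta\le n\tau$. So $\Delta\le2n\tau+u$ with probability
at least $1-e^{-u}$.

Take $t=\frac12\log(1/\beta)$. For a Bernoulli variable $S'$ with mean
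$\beta$,
\[
\E e^{t(S'-2(1-S'))}=\sqrt\beta+\beta(1-\beta)\le2^{-1/2}+1/4<1 .
\]
Summing over the patterns of $\cH$ on $(X_i)_{i\in I}$, we obtain
\[
\E e^{tW}\le\E\Phi_d(|I|)\le\sum_{j\le d}\frac{(2dT)^j}{j!}
\le(1+2eT)^d\le(1+T)^{6d}.
\]
The third inequality uses
$d(d-1)\cdots(d-j+1)\ge(d!)^{j/d}\ge(d/e)^j$. By the inequalities of
Jensen and Markov, $\E[W\mid\mathcal B]\le(6d\log(1+T)+u)/t$ with
probability at least $1-e^{-u}$. Next,
\[
\frac Rt=\frac{2R}{\log(1+R/\rho)}\le\frac3{\log(1+1/\rho)}\le3(1+\rho).
\]
The first inequality is immediate for $\rho\le1$, and for $\rho>1$ it
follows from $2\rho/\log2\le3\rho$ and $\log(1+1/\rho)\le1/\rho$. Hence
\eqref{eq:Z} gives $Z\le2n\tau+18\kappa+4(1+\rho)u$ outside the two
exceptional events.

Finally, given $\mathcal B$, the number of errors of $\hat h$ on the chosen
objects is a sum of independent Bernoulli variables, whose mean is the
left side of \eqref{eq:total}. One more use of \eqref{eq:chernoff}
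completes the proof.
\end{proof}

For the second step we use the following result \cite[Theorem 2.1]{RZ}.
\textit{Let the target belong to a class of VC dimension at most $d'$,
where $d'\ge1$. Fix a deterministic rule that returns a member of the
class consistent with its sample. Then, with probability at least
$1-\delta$, the majority of its outputs on three independent i.i.d.\
samples of size $n/3$ has error at most $10^7(d'+\log(1/\delta))/n$.}
An SI minimizer need not be consistent with the true labels. We make it
consistent by changing it on a null set.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $T=N/(\Gamma d)$, so that $\rho dT=P\ge n\mu_-(\cX)$. Let $k$ be the
bound of Lemma \ref{lem:train} for $u=\log(24/\delta)$, rounded up. Then
$d+k+\log(2/\delta)\le Cn\varepsilon$.

Let $\Omega$ be the space of triples $(b,j,v)$, where the labelled bag
$b\sim D$, the uniform index $j\in[M]$ and the uniform number $v\in[0,1]$
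are independent. Finite subsets of $\Omega$ are null. The set
$E_h=\{(b,j,v):h(x_j)\ne y_j\}$ has probability $\err(h)$. Consider the
class
\[
\mathcal G=\{E_h\setminus F:\ h\in\cH,\ F\subset\Omega,\ |F|\le k\}
\cup\{\emptyset\}.
\]
Note that $\Phi_d(s)\le4^d(5/4)^s$. If $\mathcal G$ shatters $s$ points,
then $2^s\le2\Phi_d(s)\Phi_k(s)\le2\cdot4^{d+k}(25/16)^s$. Hence
$\mathcal G$ has VC dimension at most $9(d+k)$.

Define a rule on samples of $n/3$ points of $\Omega$ as follows. Compute
the SI minimizer $\hat h$ of their bags. If $E_{\hat h}$ contains at most
$k$ sample points, return $E_{\hat h}$ with these points removed.
Otherwise return $\emptyset$. This rule is deterministic, takes values in
$\mathcal G$, and is consistent with the target $\emptyset$. By \cite{RZ},
with probability at least $1-\delta/2$, the set of points lying in at
least two of its three outputs has measure at most $C\varepsilon$.

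By Lemma \ref{lem:train}, with probability at least
$1-12e^{-u}=1-\delta/2$, each of the three outputs differs from the
corresponding $E_{\hat h}$ by a null set. The vote errs exactly where at
least two voters err, which proves the theorem.
\end{proof}

The vote is needed only for the last logarithm. By the relative deviation
inequality for VC classes \cite[Section 5.1]{BBL}, with probability at
least $1-\delta$ every $h\in\cH$ has error at most twice its empirical
error on $(X_i,Y_i)_{i\le n}$, plus $C(d\log(e+n/d)+\log(1/\delta))/n$.
Together with Lemma \ref{lem:train}, this bounds the error of a single SI
minimizer by $C\varepsilon+C\frac dn\log(e+n/d)$.

We now turn to the case, considered in \cite{K}, where each positive bag
contains exactly $l$ positive objects. Theorem \ref{thm:upper} applies
here, but a learner that uses $l$ can do better. Call $h\in\cH$
\textit{count matching} if it marks no object in the negative training
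bags and exactly $l$ objects in each positive training bag. For separable
data such a classifier exists almost surely. Set
\begin{equation}\label{eq:gamma}
T=\frac N{\Gamma d},\qquad\Lambda=\log\big(e+\min(M,T)\big),\qquad
\gamma=\frac dn(1+\rho\Lambda).
\end{equation}

\begin{thm}\label{thm:upper_l}
Suppose that the data is separable, Assumption \ref{as:dom} holds with
$\tau=0$, and each positive bag has exactly $l$ positive objects. Choose a
count matching classifier on each third of the bags by any fixed rule.
Then the majority of the three has expected error at most $C\gamma$.
\end{thm}

Here the logarithm stops growing with the sample size once it reaches
$\log M$, and the supervised rate $d/n$ is attained whenever
$B\ge\Gamma\log(e+M)$. The reason is that a classifier with the right
count can miss a positive object only by marking a negative one \textit{in
the same bag}. We need one lemma.

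\begin{lem}\label{lem:local}
Let $\omega_1,\dots,\omega_m$ be i.i.d. Let $(\varphi_h)_{h\in\cH}$ be
$[0,1]$-valued functions that vanish outside a common set of probability
at most $q$. Suppose that
$|\varphi_h(\omega)-\varphi_g(\omega)|\le\lambda\,\nu_\omega(h\ne g)$,
where $\lambda\ge1$ and each $\nu_\omega$ is a finitely supported
probability measure on $\cX$. If a random $\hat h\in\cH$ satisfies
$\varphi_{\hat h}(\omega_i)=0$ for all $i$, then
\[
\E\int\varphi_{\hat h}\le C\frac dm\log\Big(e+\frac{\lambda mq}d\Big),
\]
where the integral is with respect to the law of $\omega_1$.
\end{lem}

\begin{proof}
We have
$m\int\varphi_{\hat h}\le\sup_h(m\int\varphi_h-3\sum_i\varphi_h(\omega_i))$.
Introduce an independent copy of the sample and independent uniform signs
$\sigma_i$. Symmetrization, with the identity $a'-3a=2(a'-a)-(a'+a)$,
bounds the expectation of this supremum by
$2\,\E\sup_h\sum_i(2\sigma_i-1)\varphi_h(\omega_i)$.

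Condition on the sample, and let $s$ be the number of its points in the
common set. If $s=0$ the sum vanishes. Otherwise let $\nu$ be the average
of the measures $\nu_{\omega_i}$ over these points. By Haussler's packing
theorem \cite{Hau}, for $0<\zeta\le1$ the class $\cH$ has a $\zeta$-cover
in $L_1(\nu)$ of size at most $e(d+1)(2e/\zeta)^d$. Take
$\zeta=\min(1,d/(\lambda s))$. Passing to the cover changes the sum by at
most $3\lambda s\zeta\le3d$. For $a\in[0,1]$ we have
$\E e^{(2\sigma_i-1)a/2}\le e^{a^2/2-a/2}\le1$, so the expected maximum
over the cover is at most twice the logarithm of its size. The total is at
most $Cd\log(e+\lambda s/d)$. Since $\E s\le mq$, Jensen's inequality
gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper_l}]
Let $\hat h$ be one of the three voters. Fix a set $A$ of pairs $(b,j)$
with probability $p$, and write $A_b=\{j:(b,j)\in A\}$. We claim that
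\begin{equation}\label{eq:localized}
\E\Pr\big[(b,J)\in A,\ \hat h(x_J)\ne y_J\ \big|\ \hat h\big]\le
C\frac dn\left[\log\Big(e+\frac{np}d\Big)
+\rho\log\Big(e+\min\Big(T,\frac{Mnp}{\rho d}\Big)\Big)\right].
\end{equation}
We apply Lemma \ref{lem:local} with $m=n/3$ on the space $\Omega$ of the
previous proof, attaching an independent pair $(j,v)$ to each training
bag. Each function $\varphi_{\hat h}$ below vanishes on the sample,
because $\hat h$ is count matching.

For the errors in negative bags, take
$\varphi_h=\one[y_b=0,\,j\in A_b]\,h(x_j)$, with $\lambda=1$, $q=p$, and
$\nu_\omega$ the point mass at $x_j$. This is covered by the first term of
\eqref{eq:localized}.

In a positive bag $b$, let $a_h(b)$ be the number of negative objects
marked by $h$, and let $e_h(b)=\max(0,\,l-\sum_jh(x_j))$. Then $h$ misses
at most $a_h(b)+e_h(b)$ positive objects. Its number of errors in $A_b$ is
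therefore at most
\begin{equation}\label{eq:split}
2a_h(b)\,\one[A_b\ne\emptyset]+\min\big(|A_b|,e_h(b)\big).
\end{equation}
We bound the means of the two terms, divided by $M$.

Let $Q=\{(b,j):y_b=1,\,y_j=0,\,A_b\ne\emptyset\}$, which has probability
at most $\min(\pi,Mp)$. Let $\mu_Q(\cdot)=\Pr[(b,J)\in Q,\,X\in\cdot\,]$.
The first term of \eqref{eq:split} contributes $2\mu_Q(h=1)$. Since
$\mu_Q\le\mu_-\le\rho\mu_0$, the density $r=d\mu_Q/d(\rho\mu_0)$ lies in
$[0,1]$. Take $\varphi_h=\one[y_b=0,\,v\le r(x_j)]\,h(x_j)$, with
$\lambda=1$ and $q=\min(\pi,Mp)/\rho$. We have
$\mu_Q(h=1)=\rho\int\varphi_h$ and $n\pi/(\rho d)=T$, so the lemma gives
the second term of \eqref{eq:localized}.

For $i\ge0$, the positive bags with $2^{-i-1}M<|A_b|\le2^{-i}M$ have
probability at most $q=2^{i+1}p$. Let $\varphi_h=\min(1,2^ie_h(b)/M)$ on
these bags and $0$ elsewhere. The lemma applies with $\lambda=2^i$ and
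$\nu_\omega$ the empirical measure of the objects of $b$. On these bags
$\min(|A_b|,e_h(b))/M\le2^{-i}\varphi_h$. So the second term of
\eqref{eq:split} contributes at most
\[
C\frac dn\sum_{i\ge0}2^{-i}\log\Big(e+\frac{2^{2i+1}np}d\Big)
\le C\frac dn\log\Big(e+\frac{np}d\Big).
\]
This proves \eqref{eq:localized}.

Now suppose that $p=s\gamma$ with $s\ge1$, so that $np/d=s(1+\rho\Lambda)$.
The first logarithm in \eqref{eq:localized} is at most
$\log s+2(1+\rho\Lambda)$. The second is at most $\Lambda$ if $T\le M$. If
$T>M$, it is at most
\[
\log\big(s(e+M)(1+1/\rho)(1+\Lambda)\big)\le\log s+2\Lambda+1/\rho .
\]
As $\Lambda\ge1$, the right side of \eqref{eq:localized} is at most
$C\gamma(1+\log s)\le C\gamma s^{1/4}$.

Let $\psi(b,j)$ be the probability, over the training bags, that $\hat h$
errs at $(b,j)$. For $z\in(0,1]$ take $A=\{\psi>z\}$, and write its
probability as $s\gamma$. The left side of \eqref{eq:localized} is at
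least $zs\gamma$. Hence either $s<1$ or $zs\le Cs^{1/4}$, and in both
cases $\Pr[\psi>z]\le C\gamma z^{-4/3}$. The voters are independent, so
the expected error of their majority is at most
\[
3\,\E\psi^2=6\int_0^1z\Pr[\psi>z]\,dz\le C\gamma. \qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section we construct synthetic datasets on which the bounds above
cannot be improved. A \textit{learner} may be randomized, may know all the
parameters, may use the bag structure, and may output any classifier.

The domain consists of two points $x_+,x_-$ and of $d$ blocks
$\{z_{j1},\dots,z_{jK}\}$, $j\in[d]$, with $K\ge2$. For $\theta\in[K]^d$,
the classifier $h_\theta$ marks exactly $x_+$ and the points
$z_{j\theta_j}$. These classifiers form a class $\cH_K$ of VC dimension
$d$.

The class is realized by halfspaces in $\mathbb R^{2d+1}$. Let block $j$
consist of distinct unit vectors in the $j$-th coordinate plane, let $x_+$
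be the last basis vector, and let $x_-=0$. Then
$h_\theta(x)=\one[\langle x,x_++\sum_jz_{j\theta_j}\rangle\ge1]$. The
lower bounds for MIL therefore hold already for linear classifiers.

\subsection{General Bags}
\begin{thm}\label{thm:lower}
Let $B,\Gamma\ge1$, $M\ge2$, $P\ge d$ and $\alpha,\tau\ge0$. There is a
class $\cH$ of VC dimension $d$ with the following property. For every
learner there is a distribution with balance $B$, satisfying Assumption
\ref{as:dom} and $\min_{h\in\cH}\err(h)\le\alpha$, on which the learner
has error at least $c\min(\pi,\varepsilon)$ with probability greater than
$\delta$.
\end{thm}

The constant classifier $0$ has error at most $\pi$. Together with Theorem
\ref{thm:upper}, this shows that \textbf{the optimal error is of order
$\min(\pi,\varepsilon)$}.

The main term comes from negative objects that, by chance, have been seen
several times and only in positive bags. The next lemma isolates this
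effect.

\begin{lem}\label{lem:blocks}
Let $0<\eta<1$, $T>0$, $K=3\lceil\sqrt{1+T}\,\rceil$ and
$a=\log(1+T)/(12n\log(1/\eta))$. Then
\begin{equation}\label{eq:mass}
dKa\le\frac{dT}{2n(1-\eta)} .
\end{equation}
Suppose that $dKa\le1$, and that a learner sees $n$ independent pairs
$(z,S)$ drawn as follows. Each $z_{jk}$ has probability $a$. Its label $S$
is $1$ if $k=\theta_j$, and is Bernoulli with mean $\eta$ otherwise. The
remaining probability is placed on $x_+$ and $x_-$ in a way that does not
depend on $\theta$. Then for some $\theta$, with probability at least
$1/19$, the output differs from $h_\theta$ on at least $d/20$ blocks.
\end{lem}

\begin{proof}
Inequality \eqref{eq:mass} follows from $K\le6\sqrt{1+T}$,
$\log(1+T)\le T/\sqrt{1+T}$ and $\log(1/\eta)\ge1-\eta$.

Let $\theta$ be uniform, and fix a block $j$. Let $n_k$ be the number of
occurrences of $z_{jk}$. These counts are independent of $\theta$. Order
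the block by increasing count, breaking ties by index. Call $k$ a
\textit{candidate} if $z_{jk}$ never appears with label $0$. The posterior
of $\theta_j$ is supported on the candidates, where it is proportional to
$\eta^{-n_k}$. So the last candidate in the order is an optimal guess for
$\theta_j$.

By Markov's inequality, $\sum_kn_k\le2Kna$ with probability at least
$1/2$. In that case every count in the middle third of the order is at
most $6na$. Given the counts, $\theta_j$ lies in the first third with
probability $1/3$. On these two events, the points of the middle third are
candidates independently, each with probability at least
$\eta^{6na}=(1+T)^{-1/2}\ge3/K$. With probability at least $1-1/e$ one of
them is a candidate, and then the optimal guess is wrong.

Every learner therefore errs on block $j$ with probability at least
$(1-1/e)/6>1/10$. The number of wrong blocks has mean at least $d/10$ and
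is at most $d$. So it is at least $d/20$ with probability at least $1/19$.
This holds on average over $\theta$, and hence for some $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We specify distributions of pairs $(z,S)$ and convert the pairs to bags.
The pair $(z,1)$ becomes a positive bag with $x_+$ and $M-1$ copies of
$z$. The pair $(z,0)$ becomes a negative bag with $M$ copies of $z$. The
unused probability is placed on $(x_+,1)$ and $(x_-,0)$, so that
$\Pr[S=1]=\pi$. A bag reveals nothing beyond its pair.

Put $\eta=\rho/(1+\rho)$, $T=N/(\Gamma d)=P/(\rho d)$ and
$\kappa=d\log(1+T)/\log(1/\eta)$. Since $P\ge d$, we have
$1+1/\rho\le1+T\le(1+1/\rho)^{P/d}$, and so $d\le\kappa\le P$. It suffices
to prove the theorem with $\varepsilon$ replaced by each of $\kappa/n$,
$(1+\rho)\log(1/\delta)/n$ and $(1+\rho)\alpha+\tau$, and then to use the
construction for the largest of the three.

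\textit{The main term.} Use the pairs of Lemma \ref{lem:blocks}, for which
$da=\kappa/(12n)$, and label the objects by $h_\theta$. By
\eqref{eq:mass}, the positive pairs on the blocks have probability at most
$da+\eta dKa\le\pi/12+\pi/2$. The negative pairs have probability at most
$dT/(2n)\le(1-\pi)/2$. So the distribution is well defined. It is
separable and satisfies $\mu_-\le\rho\mu_0$. Each wrong block adds at
least $a(M-1)/M\ge a/2$ to the error. The lemma gives error at least
$\kappa/(480n)$ with probability at least $1/19$.

\textit{The confidence term.} Take $K=2$. Use pairs of the same kind,
supported on the first block only, with
$a=\min\big(\pi/2,\ \log(1/\delta)/(8n(1-\eta))\big)$. This is well
defined because $\pi\le1/2$. The laws of one pair under $\theta_1=1$ and
$\theta_1=2$ have a common part of mass $1-2a(1-\eta)\ge1/2$. The laws of
the samples thus have a common part of mass at least
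$e^{-4na(1-\eta)}\ge\sqrt\delta$. Under one of them, the learner errs on
the block with probability at least $\sqrt\delta/2>\delta$. Its error is
then at least $a/2$, and $1/(1-\eta)=1+\rho$.

\textit{The terms $\alpha$ and $\tau$.} Take $K=2$ and $z=z_{11}$. Give
$(z,0)$ probability $a_0=\min(\alpha,1-\pi)$, and give $(z,1)$ probability
$a=\min(\pi,\max(a_0,\rho a_0+\tau))$. Since $\pi\le1-\pi$, we have
$a\ge\frac12\min(\pi,(1+\rho)\alpha+\tau)$. We label the objects in two
ways, which produce the same observations.

In the first, the copies of $z$ in positive bags are positive. Then
$\mu_-=0$, and $h_\theta$ with $\theta_1=1$ has error $a_0\le\alpha$. If
$a\le a_0$, every classifier has error at least $a/2$ and we are done.
Otherwise $a\le\rho a_0+\tau$. Then the second labelling, in which $z$ is
always negative, is separable and satisfies Assumption \ref{as:dom}.
Marking $z$ costs at least $a/2$ under the second labelling, and not
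marking it costs at least $a/2$ under the first. The learner takes one of
these decisions with probability at least $1/2$.
\end{proof}

\subsection{Noisy Labels}
In the one-sided noise model \cite{BK,Simon}, the learner sees $n$
independent pairs $(X,S)$, and there is a target $f\in\cH$. If $f(X)=1$
then $S=1$. If $f(X)=0$, then $S=1$ with conditional probability at most
$\eta\in(0,1)$. The error is measured against $Y=f(X)$.

\begin{cor}\label{cor:noise}
In the worst case over classes of VC dimension $d$, the smallest error
that can be guaranteed with probability $1-\delta$ is, up to universal
constants,
\[
\min\left\{1,\ \frac dn
+\frac dn\cdot\frac{\log(1+(1-\eta)n/d)}{\log(1/\eta)}
+\frac{\log(1/\delta)}{(1-\eta)n}\right\}.
\]
The same is true if the noise rate is required to equal $\eta$.
\end{cor}

\begin{proof}
The proofs of Lemma \ref{lem:train} and Theorem \ref{thm:upper} use only
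that $y_j\le y_b$, and not that a positive bag contains a positive object.
They therefore apply with $M=1$, $w=\infty$, $\alpha=\tau=0$ and
$\rho=\eta/(1-\eta)$. Since $\mu_-(\cX)\le\eta$, we may use
$T=(1-\eta)n/d$ in them. This gives the upper bound.

For this $T$, \eqref{eq:mass} gives $dKa\le1/2$. Lemma \ref{lem:blocks},
with the remaining probability on $x_+$, shows that the second term is
necessary. The third term follows from the two-point argument above, with
$1/4$ in place of $\pi/2$. It dominates the first term when $d=1$. For
$d\ge2$, error $c\min(1,d/n)$ is unavoidable at confidence $1-\delta$ even
without noise \cite{EHKV}, and a noise-free learner can simulate the
noise. All three constructions have noise rate exactly $\eta$.
\end{proof}

\subsection{A Fixed Number of Positive Objects}
The number of positive objects varies between the bags in Theorem
\ref{thm:lower}. The setting of Theorem \ref{thm:upper_l} therefore needs
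its own construction.

\begin{thm}\label{thm:lower_l}
Let $B,\Gamma\ge1$ and $1\le l\le M/2$. There is a class of VC dimension
$d$ such that every learner has expected error at least
$c\min(\pi l/M,\gamma)$ on some distribution with balance $B$ that
satisfies the assumptions of Theorem \ref{thm:upper_l}.
\end{thm}

The constant classifier $0$ has error $\pi l/M$, so this bound is tight as
well.

\begin{proof}
We treat the two terms of $\gamma$ separately, with $\theta$ uniform. A
negative bag always consists of $M$ copies of one point. The unused
positive probability goes to the bag with $l$ copies of $x_+$ and $M-l$
copies of $x_-$. The unused negative probability goes to the bag of $x_-$.
Note that $\rho(1-\pi)=\Gamma\pi\ge\pi$.

\textit{The term $\rho\Lambda d/n$.} Use the class $\cH_K$, with
\[
V=\min(M,T),\quad K=1+\Big\lceil\frac{\sqrt V}2\Big\rceil,\quad
s=\min\Big(l,\Big\lfloor\frac M{2(K-1)}\Big\rfloor\Big),\quad
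a=\min\Big(\frac{\rho\log K}{2n},\frac{\pi s}{Md}\Big).
\]
Then $1\le K-1\le M/2$, $s\ge1$ and $(K-1)s\le M-l$. For each block, give
probability $aM/s$ to the positive bag that has $s$ copies of every point
of the block and $l-s$ copies of $x_+$, and is filled up with $x_-$. Its
objects are listed in a fixed order. For $k\ne\theta_j$, give probability
$a/\rho$ to the negative bag of $z_{jk}$.

These positive bags have total probability at most $\pi$. On the blocks we
have $\mu_-=\rho\mu_0$. Since $\mu_-(\cX)\le\pi\le\rho(1-\pi)$, the unused
negative probability is at least $\mu_-(\{x_-\})/\rho$. So the
distribution is well defined and satisfies Assumption \ref{as:dom} with
$\tau=0$.

Fix a block $j$, and let $U$ be the number of its negative points that
appear in no negative training bag. We have $a/\rho\le\pi/(2\rho)\le1/2$,
so $(1-a/\rho)^n\ge e^{-2na/\rho}\ge1/K$, and $\E U\ge1/2$. The events
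counted by $U$ are pairwise negatively correlated, because
$(1-2a/\rho)^n\le(1-a/\rho)^{2n}$. Hence
\[
\Pr[U\ge1]\ge\frac{(\E U)^2}{\E U+(\E U)^2}\ge\frac13 .
\]
The posterior of $\theta_j$ is uniform on the $U+1$ points of the block
that appear in no negative training bag. So the learner errs on the block
with probability at least $1/6$, and its expected error is at least
$da/6$.

It remains to estimate $da$. Since $e+V\le4K^2\le K^4$, we have
$\log K\ge\Lambda/4$. If $s<l$, then $K\ge3$ and $V>4$, so that
$K-1\le\sqrt V$ and $\Lambda\le\sqrt V$. In that case
\[
\frac{\pi s}M\ge\frac\pi{4\sqrt V}\ge\frac{\pi\Lambda}{4T}
=\frac{\rho\Lambda d}{4n}.
\]
In all cases $da\ge\frac18\min(\pi l/M,\ \rho\Lambda d/n)$.

\textit{The term $d/n$.} Take $K=4n$, and let the target mark $x_+$ and
all $z_{jk}$ with $k\ne\theta_j$. This class consists of the complements
of the members of $\cH_K$, with $x_+$ and $x_-$ exchanged. So it also has
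VC dimension $d$ and is realized by halfspaces. Put
$a=\min(1/(2n),\ \pi l/(Md))$. For each block $j$, give probability $a$ to
the negative bag of $z_{j\theta_j}$. With probability $aM/l$, draw a
positive bag with $l$ copies of a uniformly random positive point of the
block and $M-l$ copies of $x_-$. The measure $\mu_-$ is concentrated on
$x_-$, and
\[
\rho\mu_0(\{x_-\})\ge\frac{1-\pi-da}B\ge\pi-da\ge\pi\Big(1-\frac lM\Big)
=\mu_-(\{x_-\}),
\]
so Assumption \ref{as:dom} holds with $\tau=0$.

With probability $(1-a)^n\ge1/2$, the negative bag of block $j$ is never
drawn. The posterior of $\theta_j$ is then uniform on the unseen points of
the block, and at most $n$ points have been seen. If the output marks at
least $2n$ points of the block, it marks $z_{j\theta_j}$ with posterior
probability at least $1/4$, at cost $a$. Otherwise it misses at least $2n$
of the $4n-1$ positive points, at cost at least $a/2$. The expected error
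is therefore at least $da/8\ge\frac1{16}\min(\pi l/M,\ d/n)$.
\end{proof}

In the last construction the object labels can be read off the observed
bags. The rate $d/n$ is thus necessary even with full supervision, which
justifies its use as the benchmark in the Introduction.

\section{Conclusions and Future Work}\label{sec:conc}
We have determined, up to universal constants, how imbalance and
dependence trade off in MIL. Under the standard MIL assumption, a vote of
three SI minimizers is optimal whenever one can do better than the trivial
error $\pi$, so ignoring the bags costs only a constant factor in the
worst case. When the number of positives per bag is fixed and known, count
matching is optimal, and the logarithmic factor is capped by $\log M$.

Three questions remain. First, our results are statistical: minimizing
\eqref{eq:obj} can be computationally hard, and we do not know whether a
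tractable surrogate attains the same rates. Second, the lower bounds are
worst-case over classes of a given VC dimension. Particular classes may be
easier, and VC bounds say little about overparameterized networks, for
which the question raised in \cite{K} remains open. Third, our error gives
all objects the same weight, so the bounds are informative only when they
fall below the fraction of positive objects. The optimal rates for losses
that emphasize the rare positives may be different.

\end{document}
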